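# Necessary and Sufficient Conditions for Tracking Time-Varying Convex Optimizers under Total Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when totally asynchronous agents, each sampling only its own block of the gradient, can track the minimizer of a time-varying strongly convex function. The objective may change at every step, and all algorithms are allowed. Tracking is possible on every schedule if and only if no singular matrix can be assembled from block rows of Hessians that the agents might see within one communication cycle. When this condition fails, every algorithm has unbounded worst-case error on every schedule without simultaneous samples. When it holds, a first-order algorithm with no clock has error proportional to the drift of the minimizer. Given only eigenvalue bounds, we find in closed form the critical rate at which the Hessian may vary. For problem classes invariant under rotations of the agents' coordinates, with no limit on that rate, we prove that weighted diagonal dominance is necessary and compute each agent's minimax error exactly.

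## I. Introduction

Power networks, robot teams and sensor arrays must often follow the solution of an optimization problem whose data keep changing. Typically each agent owns one block of the decision vector and measures how the current cost depends on that block. Agents take these measurements, and exchange the results, at times that nobody controls.

Behrendt and Hale [1] showed that block gradient descent tracks such a solution under *total asynchrony* [2], where delays are finite but need not be bounded. Their asymptotic bound uses two hypotheses. The Hessian is block diagonally dominant, and timescales are separated, so that agents finish a communication cycle for each objective. They suggest that little can be expected if either hypothesis is dropped. We ask which hypotheses every algorithm needs, and how small the tracking error can be.

The static theory does not answer this question. The converse theorem of Chazan and Miranker [3] concerns one fixed linear iteration, and a synchronizer [4] avoids it: by numbering their messages, agents can minimize any smooth strongly convex function. However, numbering messages cannot make agents observe the same objective. When the objective moves, the network sees a gradient whose blocks come from different functions. We characterize exactly when this prevents tracking.

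**Summary of Contributions:**

- For every compact convex class of Hessians and every bound on their variation, one number $\alpha$ decides whether tracking is possible. It also gives the minimax error, up to a logarithm and factors depending on the dimension and condition number (Theorem 1).
- For Hessians with eigenvalues in $[\mu,L]$, we compute $\alpha$. This gives the exact amount of timescale separation that $N$ agents need. None is needed if $(L-\mu)/(L+\mu)<1/\sqrt N$. Otherwise the Hessian's change per cycle must stay below an explicit threshold of order $\mu/\sqrt N$ (Theorem 2).
- For rotation-invariant classes without timescale separation, tracking is possible if and only if the class is diagonally dominant with common weights. Asynchronous best response is then exactly minimax optimal for every agent (Theorem 3).
- With the right stepsize, the update law of [1] is exactly minimax optimal on diagonally dominant problems (Corollary 1).

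The lower bounds hold on each schedule without simultaneous samples. They allow agents to know the schedule in advance, share observations instantly, and compute without limit.

**Related Work.** Bernstein and Dall'Anese [5] bound the tracking error of time-varying maximum-norm contractions under bounded delays. They also note that a Euclidean contraction factor below $1/\sqrt n$ suffices in dimension $n$. The upper bound in Theorem 3 adapts the contraction arguments of [1], [2], [5]; the new point is that no algorithm improves on it. Later work treats feedback optimization with bounded delays [6] and static problems under total asynchrony [7], [8]. Lower bounds for centralized first-order tracking appear in [9].

Closest to this paper is the study of asynchronous objective sampling by Behrendt, Bell and Hale [10]. For quadratic programs on compact sets with bounded delays, they bound the cost gap of block coordinate descent. They also observe that a matrix assembled from asynchronously sampled rows can have an indefinite symmetric part. We show that singularity of such matrices is the exact obstruction, and that indefiniteness can be overcome. To our knowledge, no earlier work gives a necessary condition valid for all algorithms in this setting.

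Nonsingularity of all such matrices is a block form of the row $\mathcal W$-property from complementarity theory [11]. Our lower bounds use the two-point method of optimal recovery [12]. Our general algorithm takes the idea of querying generalized centerpoints from work on contractions [13], [14]. Its weight updates are in the spirit of defensive forecasting [15] and density-based robust search [16].

Section II states the problem, and Section III gives the general algorithm. Section IV proves the tracking criterion. Section V treats timescale separation and diagonal dominance. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

There are $N\ge2$ agents. A vector $u\in\mathbb R^n$ has blocks $u_i\in\mathbb R^{n_i}$, and a matrix $H$ has blocks $H_{ij}$. The orthogonal projector onto block $i$ is $P_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_{2,\infty}=\max_i\|u_i\|$. Fix $0<\mu\le L$ and set

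$$m=\frac{L+\mu}{2},\qquad h=\frac{L-\mu}{2},\qquad q=\frac hm,\qquad \mathcal S=\{H=H^T:\mu I\preceq H\preceq LI\}.$$

At each tick $k=0,1,2,\dots$ there is a twice continuously differentiable objective $f(\cdot,k)$ on $\mathbb R^n$, with minimizer $\hat u^k$.

**Problem 1.** Each agent $i$ must maintain an estimate $u_i(k)$ of $\hat u^k_i$. It computes at the ticks in a set $K^i\subseteq\{1,2,\dots\}$. At such a tick it may evaluate its partial gradient $\nabla_i f(\cdot,k)$ and broadcast a message. It has no other access to $f$.

Let $\tau^i_j(k)<k$ be the tick at which agent $j$ produced the message that agent $i$ holds at the start of tick $k\ge1$. Initial messages count as produced at tick $0$. For $j=i$, this is agent $i$'s own previous computation. The sets $K^i$ and maps $\tau^i_j$ form the *schedule*. A schedule is *serial* if the sets $K^i$ are disjoint.

**Assumption 1.** Each $\tau^i_j$ is non-decreasing and tends to infinity.

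This is total asynchrony as in [1]. Define $a(0)=0$ and

$$a(k)=\min_{i,j}\tau^i_j(k),\qquad W(k)=\{a(k),\dots,k\}.$$

The *window* $W(k)$ reaches back to the oldest message still in use. To count communication cycles, set $t_0=0$ and $t_{\ell+1}=\min\{k>t_\ell:a(k)\ge t_\ell\}$. Let $c(k)=\ell$ for $t_\ell\le k<t_{\ell+1}$. Then $c(k)\to\infty$, and $c$ varies by at most one on each window.

**Assumption 2.** All Hessians $\nabla^2f(u,k)$ lie in a given compact convex set $\mathcal H\subseteq\mathcal S$.

By convexity of $\mathcal H$, for all $x,y$ we have

$$\nabla f(x,k)-\nabla f(y,k)=\bar H(k)(x-y),\qquad \bar H(k)=\int_0^1\nabla^2f(y+t(x-y),k)\,dt\in\mathcal H.\tag{1}$$

**Assumption 3.** For given $R_0>0$, $\sigma>0$ and $\omega\in[0,\infty]$, we have $\|\hat u^0\|\le R_0$. Moreover, whenever $k'$ and $k''$ lie in a common window,

$$\|\hat u^{k'}-\hat u^{k''}\|_{2,\infty}\le\sigma,\qquad \sup_u\|\nabla^2f(u,k')-\nabla^2f(u,k'')\|\le\omega .$$

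The objective may change any number of times per cycle. The parameter $\omega$ measures timescale separation, and $\omega=\infty$ imposes none. If agents complete a cycle for every objective, as in [1, Corollary 1], then each window meets at most two objectives. A uniform drift bound in the sense of [1] then gives Assumption 3 with $\omega=\infty$.

**Definition 1.** For a fixed schedule, the *minimax errors* are

$$E_i=\inf_{\text{algorithms}}\ \sup_f\ \limsup_{k\to\infty}\|u_i(k)-\hat u_i^k\|,\qquad E=\max_iE_i,$$

where $f$ ranges over objectives satisfying Assumptions 2 and 3. An algorithm knows the schedule, $\mathcal H$, $R_0$, $\sigma$ and $\omega$. Its estimates at tick $k$ may depend arbitrarily on all the functions $\nabla_jf(\cdot,k')$ with $k'\in K^j$ and $k'\le k$. For randomized algorithms, the norm is replaced by its expectation.

This definition is generous in order to make the lower bounds strong. The algorithms in our upper bounds are deterministic, use only the scheduled messages, and know neither the schedule nor $k$.

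**Definition 2.** A tuple $(H^1,\dots,H^N)\in\mathcal H^N$ is *compatible* if $\|H^i-H^j\|\le\omega$ for all $i,j$. Its *mixture* is $M=\sum_iP_iH^i$, whose $i$th block row is that of $H^i$. Let $\mathcal M$ be the set of mixtures of compatible tuples, and let

$$\alpha=\min\{\|Mz\|:M\in\mathcal M,\ \|z\|=1\}.$$

The set $\mathcal M$ is compact and convex. It contains $\mathcal H$, so $\alpha\le L$. Each mixture has norm at most $\Lambda:=\sqrt N L$. We also write $d:=\sqrt N\sigma$, which bounds the Euclidean drift of the minimizer within a window. Assumptions 1–3 hold throughout.

## III. Asynchronous Update Law

This section builds an algorithm that works whenever $\alpha>0$. Each computation uses at most one evaluation of a partial gradient.

### A. Rounds without a Clock

Agent 1 leads. It opens round $r$ at a tick $k_r$ by choosing a query point $x_r$. During the round, its messages carry $(r,x_r)$ and its current estimate of the minimizer. Here $k_0=0$, and all agents hold the leader's first message from the start. Every agent reports its own block of the estimate in the leader's message that it holds.

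Whenever another agent $i$ computes, it reads the pair $(r,x_r)$ that it holds and sends $(r,\nabla_if(x_r,k))$. Its initial message carries no round number.

The leader closes round $r$ at its first computation at which the messages held from all other agents carry the number $r$. That tick is $k_{r+1}$. The leader then evaluates $\nabla_1f(x_r,k_{r+1})$, stacks the $N$ blocks into a vector $g_r$, and opens the next round. Because agents evaluate afresh at every computation, all blocks of $g_r$ come from one window.

**Lemma 1.** Every round closes, and the following hold.

1. If $k_r\le k\le k_{r+1}$, then $\|\hat u^k-\hat u^{k_r}\|\le3d$.
2. Block $i$ of $g_r$ is evaluated at a tick $\tau_i\in W(k_{r+1})$ with $\tau_i>k_r$. For every $y\in\mathbb R^n$ there are $M\in\mathcal M$ and $e\in\mathbb R^n$ with
$$g_r=M(x_r-y)+e,\qquad \|e\|\le\Lambda\max_i\|y-\hat u^{\tau_i}\|.\tag{2}$$

*Proof:* Suppose round $r$ is open when the leader computes at a tick $k$ with $a(a(k))>k_r$. The message it holds from any other agent was produced at some $\tau\in[a(k),k)$. That computation used a leader's message produced in $[a(\tau),\tau)\subset(k_r,k)$. Hence all these messages carry $r$, and the round closes. Since $a(k)\to\infty$, every round closes.

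Let $k'=\tau^1_1(k_{r+1})\ge a(k_{r+1})$. Either $k'=k_r$, or the round failed to close at $k'$. In both cases $a(a(k'))\le k_r$, so $a(a(a(k_{r+1})))\le k_r$. Three consecutively overlapping windows therefore cover $[k_r,k_{r+1}]$, which proves the first claim.

The location of $\tau_i$ follows from the protocol. Apply (1) to the points $x_r,y$ at each tick $\tau_i$. The matrices $\bar H(\tau_i)$ are compatible by Assumption 3. This gives (2) with $e_i=\nabla_if(y,\tau_i)$, whose norm is at most $L\|y-\hat u^{\tau_i}\|$. ∎

### B. Formal Algorithm Statement

A gradient step along $g_r$ can fail even when $\alpha>0$, as Section VI shows. We instead keep weights on candidate minimizers and choose queries that are informative for every possible answer.

Let $\pi(z)$ be the point of least norm in the compact convex set $\{Mz:M\in\mathcal M\}$. This set depends continuously on $z$, so $\pi$ is continuous. It satisfies

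$$\|\pi(z)\|\ge\alpha\|z\|,\qquad \langle\pi(z),Mz\rangle\ge\|\pi(z)\|^2\quad\text{for all }M\in\mathcal M.\tag{3}$$

For $\rho>0$ let $\varphi_\rho(z)=\min\{1,\max\{0,\|z\|/\rho-1\}\}$. This cutoff is $0$ for $\|z\|\le\rho$ and $1$ for $\|z\|\ge2\rho$.

**Proposition 1.** Let $\alpha>0$ and $\rho>0$. Let $Y\subset\mathbb R^n$ be finite, with weights $\nu(y)\ge0$. There is a point $x$, called *balanced*, such that for every $g\in\mathbb R^n$,

$$\sum_{y:\ \langle\pi(x-y),g\rangle\le0}\nu(y)\varphi_\rho(x-y)\ \ge\ \frac1{n+1}\sum_{y\in Y}\nu(y)\varphi_\rho(x-y).\tag{4}$$

*Proof:* See the Appendix. ∎

Set $\varepsilon=\alpha/(14\Lambda)$ and $J=2\lceil n^2\log_2(3/\varepsilon)\rceil+1$.

**Algorithm 1.** The leader starts with estimate $\bar u=0$ and radius $R=R_0$. It repeats the following phase.

1. Set $\delta=\varepsilon R+3Jd$ and $\rho=\Lambda\delta/\alpha$. Choose an $\varepsilon R$-net $Y$ of the ball with center $\bar u$ and radius $R$, with $|Y|\le(3/\varepsilon)^n$. Set $\nu\equiv1$.
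2. In each of $J$ rounds, query a balanced point $x$ and receive $g$. For each $y\in Y$, multiply $\nu(y)$ by
$$\begin{cases}1+\varphi_\rho(x-y)/n&\text{if }\langle\pi(x-y),g\rangle>0,\\ 1-\varphi_\rho(x-y)&\text{otherwise.}\end{cases}$$
3. Replace $\bar u$ by one of these $J$ queries that has more than half of them within distance $4\rho$. Replace $R$ by $7\rho$.

The net exists by the usual volume bound. The proof of Theorem 1 shows that Step 3 is always possible.

## IV. Tracking Results

All our lower bounds come from one construction. The minimizer makes a small excursion each time an agent looks, and these excursions hide a large displacement.

**Lemma 2.** Fix a serial schedule. Suppose $z\in\mathbb R^n$ and a compatible tuple $(H^1,\dots,H^N)$ satisfy

$$\|(H^i_{ii})^{-1}(H^iz)_i\|\le\sigma\quad\text{for all }i.\tag{5}$$

Then $E_j\ge\|z_j\|$ for every $j$. This holds even if the algorithm is told that $\hat u^0=0$ and is given the Hessian at every tick.

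*Proof:* Let $\xi^i$ be zero outside block $i$ and equal to $-(H^i_{ii})^{-1}(H^iz)_i$ in that block. Then

$$\big(H^i(z+\xi^i)\big)_i=0.\tag{6}$$

Put $\xi^0=0$ and $H^0=H^1$. Let $i(k)$ be the agent that computes at tick $k$, with $i(k)=0$ if there is none. Fix $\eta\in(0,1)$, let $\gamma=\eta\sigma/(\|z\|+\sigma)$, and define

$$\zeta(k)=\min\{1-\eta,\ \gamma c(k)\}\,\big(z+\xi^{i(k)}\big),$$

$$f^\pm(u,k)=\tfrac12\big(u\mp\zeta(k)\big)^TH^{i(k)}\big(u\mp\zeta(k)\big).$$

The minimizers are $\pm\zeta(k)$, and $\zeta(0)=0$. The vectors $\xi^i$ have disjoint supports, so $\|\xi^i-\xi^j\|_{2,\infty}\le\sigma$. Since $c$ varies by at most one on a window, two values of $\zeta$ in a window differ in block-maximum norm by at most

$$(1-\eta)\sigma+\gamma(\|z\|+\sigma)=\sigma .$$

Thus both objectives satisfy Assumptions 2 and 3.

At each $k\in K^i$, (6) gives $\nabla_if^+(u,k)=\nabla_if^-(u,k)=(H^iu)_i$ for all $u$. Every algorithm therefore produces the same estimates on $f^+$ and $f^-$, in distribution if it is randomized.

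Because the schedule is serial, infinitely many ticks lie outside $K^j$. At all sufficiently late such ticks, $\zeta_j(k)=(1-\eta)z_j$. Agent $j$'s errors on the two objectives then sum to at least $2(1-\eta)\|z_j\|$. Hence $E_j\ge(1-\eta)\|z_j\|$, and we let $\eta\to0$. ∎

**Theorem 1 (Tracking Criterion).**

1. If $\alpha=0$, then $E=\infty$ on every serial schedule.
2. If $\alpha>0$, then on every schedule Algorithm 1 satisfies
$$\limsup_{k\to\infty}\|u_i(k)-\hat u^k_i\|\le 46\,NJ\,\frac{L\sigma}{\alpha}\quad\text{for all }i,$$
where $J=O\big(n^2\log(NL/\alpha)\big)$. On every serial schedule,
$$E\ge\frac{1}{\sqrt N}\,\frac{\mu\sigma}{\alpha}.$$

*Proof:* Choose a mixture $M=\sum_iP_iH^i$ and a unit vector $z$ with $\|Mz\|=\alpha$. Since $H^i_{ii}\succeq\mu I$, the vector $tz$ satisfies (5) whenever $t\ge0$ and $t\alpha\le\mu\sigma$. One of its blocks has norm at least $t/\sqrt N$. Lemma 2 now gives both lower bounds.

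For the upper bound, we show by induction that each phase starts with the current minimizer within $R$ of $\bar u$. This holds for the first phase. Consider a phase for which it holds, and choose $y^*\in Y$ within $\varepsilon R$ of that minimizer. By Lemma 1, the minimizer stays within $\delta$ of $y^*$ throughout the phase. So each answer has the form

$$g=M(x-y^*)+e,\qquad M\in\mathcal M,\quad\|e\|\le\Lambda\delta .$$

The total weight never increases. Indeed, let $A_+$ and $A_-$ be the sums of $\nu(y)\varphi_\rho(x-y)$ over the first and second cases of Step 2. The total weight changes by $A_+/n-A_-$, and (4) says that $A_+\le nA_-$.

The weight of $y^*$ never decreases. It is unchanged if $\|x-y^*\|\le\rho$. Otherwise $p=\pi(x-y^*)$ has $\|p\|>\alpha\rho=\Lambda\delta$, and (3) gives

$$\langle p,g\rangle\ge\|p\|\big(\|p\|-\Lambda\delta\big)>0 .$$

In particular, $\nu(y^*)$ is multiplied by $1+1/n$ in every round with $\|x-y^*\|\ge2\rho$.

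If there are $F$ such rounds, then $(1+1/n)^F\le|Y|$. Since $(1+1/n)^n\ge2$, we obtain

$$F\le n\log_2|Y|\le n^2\log_2(3/\varepsilon)<J/2 .$$

More than half of the queries therefore lie within $2\rho$ of $y^*$, and any of them is eligible in Step 3. Two majorities intersect, so every eligible query lies within $6\rho$ of $y^*$. The new estimate is thus within $6\rho+\delta\le7\rho$ of the minimizer at the end of the phase. This completes the induction.

The radius is updated to $7\rho=R/2+21J\Lambda d/\alpha$, so it converges to $42NJL\sigma/\alpha$. An agent's report at tick $k$ comes from a leader's message produced in $W(k)$. Its error is at most the radius of that message's phase plus $(3J+1)d$. Finally, $(3J+1)d\le4NJL\sigma/\alpha$. ∎

**Remark 1.** The same criterion applies when the minimizer does not move. If $\sigma=0$ and $\alpha>0$, the radius in Algorithm 1 halves in every phase. If $Mz=0$ for some mixture and $\|z\|=R_0$, the constant minimizers $z$ and $-z$ produce identical observations on any serial schedule.

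**Remark 2.** Two of the vectors $\xi^i$ differ in at most two blocks. If drift is measured in the Euclidean norm, as in [1], all our lower bounds therefore lose at most a factor of $\sqrt2$. They do require objectives that change within a cycle, so they do not apply when all agents sample each objective.

## V. Timescale Separation and Diagonal Dominance

We now examine the two hypotheses of [1]. Throughout this section, fix unit vectors $b_i\in\mathbb R^{n_i}$.

### A. How Fast the Hessian May Vary

Suppose that only the eigenvalue bounds are known. Define

$$\psi(t)=\sqrt{h^2-t^2}+t\sqrt{N-1},\qquad s=\sqrt{\frac{N-1}{N}}\,\min\Big\{\frac{\omega}{\sqrt2},\,h\Big\}.$$

The function $\psi$ increases strictly from $h$ to $h\sqrt N$ on $[0,h\sqrt{(N-1)/N}]$. It decreases on the rest of $[0,h]$.

**Theorem 2 (Critical Rate of Variation).** Let $\mathcal H=\mathcal S$. Then $\alpha=\max\{0,\ m-\psi(s)\}$. On a serial schedule, $E<\infty$ if and only if either $q\sqrt N<1$, or $q\sqrt N\ge1$ and

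$$\omega<\omega^*:=\sqrt{\frac2N}\left(m-\sqrt{m^2-\frac{N\mu L}{N-1}}\right).\tag{7}$$

In these cases, for every $i$,

$$\frac{m\sigma}{5\alpha}\le E_i\le\frac{7Nm\sigma}{\alpha}.\tag{8}$$

The upper bound holds on every schedule for the gradient iteration $x_{r+1}=x_r-g_r/m$, with $x_r$ as the leader's estimate.

*Proof:* We first bound all mixtures. Take a compatible tuple with mixture $M$, and unit vectors $y,z$. Put $v_i=(H^i-mI)z$, so that $\|v_i\|\le h$ and $\|v_i-v_j\|\le\omega$. Let $\bar v$ be their mean, and let $t^2=\frac1N\sum_i\|v_i-\bar v\|^2$ with $t\ge0$. Then

$$\|\bar v\|^2\le h^2-t^2,\qquad t^2=\frac1{N^2}\sum_{i<j}\|v_i-v_j\|^2\le\frac{N-1}{2N}\,\omega^2 .$$

We have $\sum_i(v_i-\bar v)=0$ and $\sum_i\|P_iy-y/N\|^2=1-1/N$. The Cauchy–Schwarz inequality gives

$$\langle y,(M-mI)z\rangle=\langle y,\bar v\rangle+\sum_i\Big\langle P_iy-\frac yN,\ v_i-\bar v\Big\rangle\le\psi(t)\le\psi(s).$$

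Therefore

$$\|M-mI\|\le\psi(s)\quad\text{for all }M\in\mathcal M,\tag{9}$$

and $\alpha\ge m-\psi(s)$.

Next we construct an extremal tuple. Let

$$z=\frac{(b_1,\dots,b_N)}{\sqrt N},\qquad p^i=\frac{NP_iz-z}{\sqrt{N-1}}.$$

Each $p^i$ is a unit vector orthogonal to $z$, and its $i$th block is $\sqrt{N-1}\,z_i$. For $i\ne j$ we have $\|p^i-p^j\|=\sqrt{2N/(N-1)}$. With $\hat h=\sqrt{h^2-s^2}$, set

$$H^i=mI+\hat h\,(I-2zz^T)-s\big(z(p^i)^T+p^iz^T\big).$$

The matrix $H^i-mI$ has eigenvalues $\pm h$ on the span of $z$ and $p^i$. It equals $\hat hI$ on the orthogonal complement. Thus $H^i\in\mathcal S$. Also $\|H^i-H^j\|=s\|p^i-p^j\|\le\omega$, so the tuple is compatible.

Since $H^iz=(m-\hat h)z-sp^i$, the mixture of this tuple satisfies $Mz=(m-\psi(s))z$. If $m>\psi(s)$, this proves $\alpha=m-\psi(s)$. Otherwise a convex combination of $M$ and $mI$ annihilates $z$, and $\alpha=0$.

If $q\sqrt N<1$, then $\psi(s)\le h\sqrt N<m$ for every $\omega$. Otherwise $\psi(t)=m$ has exactly one solution $s^*$ on the interval where $\psi$ increases. Squaring shows that $s^*$ is the smaller root of

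$$Nt^2-2m\sqrt{N-1}\,t+\mu L=0 .$$

The inequality $s<s^*$ is equivalent to (7). The criterion now follows from Theorem 1.

For the lower bound in (8), use the extremal tuple. Direct computation gives $H^i_{ii}b_i=\chi b_i$, where

$$\chi=m+\hat h\Big(1-\frac2N\Big)-\frac{2s\sqrt{N-1}}N\ \ge\ m-\frac{2(N-1)}{N^{3/2}}\,h\ \ge\ \frac m5 .$$

The vector $(\chi\sigma/\alpha)(b_1,\dots,b_N)$ satisfies (5) with equality, so Lemma 2 applies.

For the upper bound, let $D_r=\|x_r-\hat u^{k_r}\|$. By (9), $\|I-M/m\|\le1-\alpha/m$ on $\mathcal M$. Lemma 1 with $y=\hat u^{k_{r+1}}$ gives

$$D_{r+1}\le(1-\alpha/m)(D_r+3d)+2\sqrt N\,d .$$

Hence $\limsup_r D_r\le(3+2\sqrt N)\,md/\alpha$. The age of an agent's report adds at most $4d$. Since $\alpha\le m$ and $(7+2\sqrt N)\sqrt N\le7N$, we obtain (8). ∎

As $L\to\infty$, the threshold $\omega^*$ tends to $\mu\sqrt{2N}/(N-1)$. For two agents this is $2\mu$. On an ill-conditioned problem, a relative change in the Hessian of about $2\mu/L$ per cycle can therefore defeat every algorithm.

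### B. The Exact Minimax Error

Call $\mathcal H$ *frame-independent* if $QHQ^T\in\mathcal H$ for every $H\in\mathcal H$ and every block-diagonal orthogonal matrix $Q$. Classes described by eigenvalue bounds, norms of blocks, or block sparsity have this property. For scalar blocks, it means invariance under reversing the sign of any variable.

For $w\in\mathbb R^N$ with $w\ge0$, define

$$T_i(w)=\max\Big\{\Big\|H_{ii}^{-1}\sum_{j\ne i}H_{ij}z_j\Big\|:\ H\in\mathcal H,\ \|z_j\|\le w_j\Big\}.$$

The map $T$ is continuous, monotone and positively homogeneous. We say that $\mathcal H$ is *diagonally dominant with common weights* if $T(w)<w$ componentwise for some $w>0$. For scalar blocks this reads

$$\sum_{j\ne i}|H_{ij}|\,w_j<H_{ii}\,w_i\quad\text{for all }i\text{ and all }H\in\mathcal H .$$

Let $v^0=0$ and $v^{\ell+1}=T(v^\ell)+\mathbf 1$. This sequence is non-decreasing, and we denote its limit by $v\in[1,\infty]^N$.

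**Algorithm 2.** Agent $i$ stores a vector $u^i(k)$ made of the latest blocks it holds, and it reports its own block. At $k\in K^i$, it minimizes $f(\cdot,k)$ over block $i$ with the other blocks fixed. It broadcasts only the new block.

**Theorem 3 (Exact Minimax Error).** Let $\mathcal H$ be frame-independent and let $\omega=\infty$. On any serial schedule, the following are equivalent:

1. $E<\infty$.
2. $\mathcal H$ is diagonally dominant with common weights.
3. $v$ is finite.

When they hold,

$$E_i=\sigma v_i\quad\text{for every }i .$$

Moreover, on every schedule and for all $k\ge1$ and all $i,j$, Algorithm 2 satisfies

$$\|u^i_j(k)-\hat u^k_j\|\le\big(\sigma+\lambda^{c(k)-1}D\big)v_j,\tag{10}$$

where $\lambda=1-1/\max_jv_j$, $D=\max_j\|u_j(0)-\hat u^0_j\|/v_j$, and $u_j(0)$ is agent $j$'s initial message.

*Proof:* Fix $w\ge0$ and let $z=(w_1b_1,\dots,w_Nb_N)$. We claim that for each $i$ and each $t\in[0,T_i(w)]$, some $H\in\mathcal H$ satisfies

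$$-H_{ii}^{-1}\sum_{j\ne i}H_{ij}z_j=t\,b_i.\tag{11}$$

By convexity of the norm, the maximum defining $T_i(w)$ is attained at blocks of norm exactly $w_j$. Rotate each block $j\ne i$ of a maximizer onto $z_j$. Then rotate block $i$ so that the left side of (11) points along $b_i$. Frame independence gives (11) for $t=T_i(w)$.

Reversing the sign of block $i$ preserves $H_{ii}$ and negates every $H_{ij}$ with $j\ne i$. Convex combinations of the two matrices give the smaller values of $t$. This proves the claim.

Let $H^i$ satisfy (11) with $t=\min\{w_i,T_i(w)\}$. Then

$$\|(H^i_{ii})^{-1}(H^iz)_i\|=\max\{0,\ w_i-T_i(w)\}.$$

By Lemma 2, $E_i\ge w_i$ for all $i$ whenever $w\le T(w)+\sigma\mathbf 1$. Each $w=\sigma v^\ell$ satisfies this inequality. Hence $E_i\ge\sigma v_i$, and statement 1 implies statement 3.

If $v$ is finite, then $T(v)=v-\mathbf 1$, which gives statement 2. Conversely, if $T(w)<w$, scale $w$ so that $T(w)+\mathbf 1\le w$. Induction then gives $v^\ell\le w$, so $v$ is finite.

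It remains to prove (10) for finite $v$, since (10) gives $E_i\le\sigma v_i$. We show by induction on $k$ that a block produced by agent $j$ at tick $k$ lies within

$$\sigma(v_j-1)+\lambda^{c(k)}Dv_j\tag{12}$$

of $\hat u^k_j$. This holds at $k=0$.

Each block held at the start of tick $k\ge1$ was produced at an earlier tick $\tau\in W(k)$, where $c(\tau)\ge c(k)-1$. Adding the drift $\sigma$ to (12) gives (10) at tick $k$.

Suppose agent $i$ now computes, and let $y$ be its updated vector minus $\hat u^k$. Its partial gradient vanishes at the updated vector, so (1) gives $(\bar Hy)_i=0$ for some $\bar H\in\mathcal H$. By (10) and the definition of $T$,

$$\|y_i\|\le\big(\sigma+\lambda^{c(k)-1}D\big)T_i(v).$$

Since $T_i(v)=v_i-1\le\lambda v_i$, this proves (12) at tick $k$. ∎

The diagonally dominant problems of [1] correspond to the class

$$\mathcal D=\Big\{H=H^T:\ \|H_{ii}-mI\|+\sum_{j\ne i}\|H_{ij}\|\le h\ \text{ for all }i\Big\}\subseteq\mathcal S .$$

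Its members have dominance margin $\mu$ in the sense of [1, Assumption 3], and block row sums $\sum_j\|H_{ij}\|$ of at most $L$.

**Corollary 1.** On every serial schedule, the following hold for every $i$.

1. If $\mathcal H=\mathcal D$, then $E_i=\sigma/(1-q)$ for every $\omega\in[0,\infty]$. This value is attained by the update law of [1] with stepsize $1/m$, namely
$$u^i_i\leftarrow u^i_i-\tfrac1m\nabla_if(u^i,k).$$
2. If $\mathcal H=\mathcal S$, $\omega=\infty$ and $q\sqrt N<1$, then
$$E_i=\frac{\sigma}{1-h\sqrt{(N-1)/(\mu L)}}.$$

*Proof:* For the first claim, $I-H/m$ contracts the block-maximum norm by the factor $q$ for each $H\in\mathcal D$. By (1), the induction proving (10) applies to the gradient update with $v_j=1/(1-q)$ and $\lambda=q$.

For the lower bound, use the single matrix with $H_{ii}=mI$ and $H_{ij}=-h\,b_ib_j^T/(N-1)$ for $j\ne i$. The vector $z=(m\sigma/\mu)(b_1,\dots,b_N)$ satisfies (5), and $m/\mu=1/(1-q)$.

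For the second claim, suppose $H\in\mathcal S$ and $(Hz)_i=0$. Then $z_i=((I-H/m)z)_i$, so $\|z_i\|\le q\|z\|$. Conversely, suppose $\|z_i\|=q\|z\|>0$. Take a symmetric orthogonal matrix $O$ that maps $z/\|z\|$ to $P_iz/\|z_i\|$. Then $H=mI-hO$ lies in $\mathcal S$ and has $(Hz)_i=0$. Since $q/\sqrt{1-q^2}=h/\sqrt{\mu L}$, it follows that

$$T_i(w)=\frac{h}{\sqrt{\mu L}}\Big(\sum_{j\ne i}w_j^2\Big)^{1/2}.$$

The recursion for $v$ is now a geometric series, and Theorem 3 applies. ∎

**Remark 3.** The lower bound for $\mathcal D$ uses one constant, known Hessian. Thus momentum, prediction and timestamps cannot improve the worst-case tracking error on this class, even when they speed up static convergence. The upper bound remains valid with the product constraints of [1], because blockwise projection is nonexpansive.

## VI. Examples

### A. Two Agents at the Threshold

Let $N=n=2$, $\mu=1$ and $L=6$. Equation (7) gives $\omega^*=3$. Consider

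$$H^1=\begin{bmatrix}2&-2\\-2&5\end{bmatrix},\qquad H^2=\begin{bmatrix}5&-2\\-2&2\end{bmatrix}.$$

Both matrices have eigenvalues $1$ and $6$, and $\|H^1-H^2\|=3$. Each is strictly diagonally dominant with suitable weights, but no weights work for both.

Suppose the objective is quadratic with minimizer $(t,t)$, and its Hessian is $H^i$ whenever agent $i$ computes. The agents observe $2(u_1-u_2)$ and $2(u_2-u_1)$, which reveal nothing about $t$. For every $\omega<3$, in contrast, Theorem 2 guarantees tracking, with

$$\alpha=\tfrac12\Big(7-\omega-\sqrt{25-\omega^2}\Big).$$

### B. A Trackable Class on Which Gradient Steps Fail

Let $N=n=3$ and $\omega=\infty$. With standard basis vectors $\mathbf e_i$ and indices modulo $3$, let $\mathcal H$ be the convex hull of the positive definite matrices

$$H^i=I+3\big(\mathbf e_i\mathbf e_{i+1}^T+\mathbf e_{i+1}\mathbf e_i^T\big)+27\,\mathbf e_{i+1}\mathbf e_{i+1}^T .$$

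After division by its diagonal entry, row $i$ of any mixture is $\mathbf e_i^T+x_i\mathbf e_{i+1}^T+y_i\mathbf e_{i-1}^T$, where $0\le x_i\le3$ and $0\le y_i\le3/28$. The determinant of this normalized matrix is

$$1+x_1x_2x_3+y_1y_2y_3-\sum_ix_iy_{i+1}\ \ge\ \frac1{28}.$$

Thus $\alpha>0$, and Algorithm 1 tracks.

However, the mixture of $(H^1,H^2,H^3)$ has the eigenvalues $(-1\pm3\sqrt{-3})/2$. The iteration $x_{r+1}=x_r-\gamma g_r$ can therefore diverge for every $\gamma>0$. Common weights would require $w_i>3w_{i+1}$ for all $i$, which is impossible. So Theorem 3 needs frame independence, and a mixture with an indefinite symmetric part need not prevent tracking.

## VII. Conclusions

Tracking under total asynchrony can be guaranteed exactly when all compatible mixtures of Hessians are nonsingular. Diagonal dominance and slow variation of the Hessian are separate ways to ensure this, and either one suffices. We computed the critical rate of variation under eigenvalue bounds, and the exact minimax error for frame-independent classes without timescale separation.

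Two questions remain open. The dimension factors in Theorems 1 and 2 have not been optimized. Also, Algorithm 1 uses few gradient evaluations but stores exponentially many weights, and we do not know a computationally efficient method that works for every class with $\alpha>0$.

## References

[1] G. Behrendt and M. Hale, "Technical report: A totally asynchronous algorithm for tracking solutions to time-varying convex optimization problems," arXiv:2110.06705, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[4] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[5] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

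[6] G. Behrendt, M. Longmire, Z. I. Bell, and M. Hale, "Distributed asynchronous discrete-time feedback optimization," arXiv:2312.00646, 2023.

[7] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous distributed optimization," arXiv:2303.18034, 2023.

[8] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[9] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[10] G. Behrendt, Z. I. Bell, and M. Hale, "Distributed asynchronous time-varying quadratic programming with asynchronous objective sampling," arXiv:2411.11732, 2024.

[11] R. Sznajder and M. S. Gowda, "Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems," *Linear Algebra Appl.*, vol. 223/224, 1995.

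[12] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[13] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. STOC*, 2024.

[14] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089, 2025.

[15] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[16] R. Paes Leme, C. Podimata, and J. Schneider, "Density-based algorithms for corruption-robust contextual search and convex optimization," arXiv:2206.07528, 2022.

[17] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, 1946.

[18] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.

## Appendix

### Proof of Proposition 1

We use two classical results.

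- The centerpoint theorem [17]: given finitely many points in $\mathbb R^n$ with nonnegative weights, their convex hull contains a point such that every closed half-space containing it carries at least $1/(n+1)$ of the total weight.
- Kakutani's theorem [18]: a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

The claim is trivial if $\nu\equiv0$, so assume otherwise. Fix $H\in\mathcal H$. By (3),

$$\langle\pi(x-y),Hx\rangle\ge\|\pi(x-y)\|\,\big(\alpha\|x-y\|-L\|y\|\big).$$

We can therefore choose a closed ball $B$, centered at the origin, so large that

$$\langle\pi(x-y),Hx\rangle>0\quad\text{and}\quad\varphi_\rho(x-y)=1\qquad\text{for all }x\in\partial B,\ y\in Y.\tag{13}$$

Let $B'$ be a closed ball containing $\pi(x-y)$ for all $x\in B$ and $y\in Y$. Write $p_y(x)=\nu(y)\varphi_\rho(x-y)$. For $x\in B$, let $C(x)$ be the set of $z\in B'$ such that

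$$\sum_{y:\ \langle\pi(x-y)-z,\,g\rangle\le0}p_y(x)\ \ge\ \frac1{n+1}\sum_{y\in Y}p_y(x)\qquad\text{for all }g\in\mathbb R^n.\tag{14}$$

The centerpoint theorem shows that $C(x)$ is nonempty. For fixed $x$ and $g$, the left side of (14) is a non-decreasing function of $\langle z,g\rangle$, so $C(x)$ is convex. For fixed $g$, the left side is upper semicontinuous in $(x,z)$ and the right side is continuous. Hence $C$ has a closed graph.

Let $\Pi_B$ be the Euclidean projection onto $B$. Apply Kakutani's theorem on $B\times B'$ to

$$(x,z)\mapsto\{\Pi_B(x-Hz)\}\times C(x).$$

This gives $x$ and $z\in C(x)$ with $x=\Pi_B(x-Hz)$.

Suppose $z\ne0$. Then $Hz\ne0$, so $x\in\partial B$ and $Hz=-tx$ for some $t>0$. For $g=Hx$ we have $\langle z,g\rangle=-t\|x\|^2<0$. By (13), the left side of (14) is then zero and the right side is positive, a contradiction. Thus $z=0$, and (14) becomes (4). ∎
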